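# The Optimal Size of Convex Programs for Path-Norm Regularized, Two-layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training an over-parameterized two-layer ReLU network with $\ell_1$-path norm regularization on $n$ points in $\mathbb R^d$ is equivalent to a convex program of size $\mathcal O(n^{d-1})$. We ask whether auxiliary variables, semidefinite constraints or approximation can make this program smaller. First, we construct inputs on which every semidefinite reformulation with approximation ratio $\rho$ has size at least $(n/(C\rho d\log n)^{12})^{d-1}-2$. The bound is unconditional, and in every fixed dimension it identifies $n^{d-1}$ as the optimal size up to logarithmic factors. Second, for linear and second-order cone constraints, the optimal size at any ratio $\rho\le\sqrt n$ is $(n/\rho^2)^{d-1}$, up to a factor $\rho^{\pm2}$ and logarithms. Third, under the Strong Exponential Time Hypothesis, no algorithm can decide in time $\mathcal O(n^{d-1-\varepsilon})$ whether the zero network is optimal. The same exponent follows for zonotope containment.

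## 1. Introduction

The path norm controls the capacity of a neural network independently of its width (Neyshabur et al., 2015). Liu, Dadi and Cevher (2024) study generalization for two-layer ReLU networks that globally minimize the empirical risk with an $\ell_1$-path norm penalty. To compute a minimizer, they adapt the convex program of Pilanci and Ergen (2020), which has a block of variables for every activation pattern of the data. There can be of order $n^{d-1}$ patterns, so the program is practical only for data of low rank.

It is not clear that this enumeration is necessary. With the $\ell_1$-path norm, the predictions of all networks of norm at most one form a *polytope*, and a polytope with many vertices may be the projection of a much simpler set. The permutahedron is the standard example. This leads to our question:

*What is the size of the smallest convex program that trains these networks, exactly or approximately?*

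### 1.1 Problem setting

Let $X\in\mathbb R^{n\times d}$ have rows $x_1,\dots,x_n$, let $y\in\mathbb R^n$, and let $\sigma(t)=\max\{t,0\}$. A network and its $\ell_1$-path norm are
$$f_\theta(x)=\frac1m\sum_{k=1}^m a_k\sigma(\langle w_k,x\rangle),\qquad \|\theta\|_{\mathcal P}=\frac1m\sum_{k=1}^m|a_k|\,\|w_k\|_1 .$$
For $\lambda>0$, the training problem is
$$p(y,\lambda)=\min_\theta\ \frac1n\sum_{i=1}^n(f_\theta(x_i)-y_i)^2+\lambda\|\theta\|_{\mathcal P}.\tag{1}$$
We consider convex programs whose constraints depend arbitrarily on $X$, while $y$ and $\lambda$ enter through the objective. The program of Liu et al. (2024) has this form.

### 1.2 Contributions and technical challenges

- We show that the optimal size is $n^{d-1}$ up to logarithms, even for semidefinite programs with a polylogarithmic approximation ratio (Theorem 4). The exponent remains asymptotically sharp when $d=n^{o(1)}$ grows.
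- We give nearly matching bounds on the trade-off between size and accuracy for linear and second-order cone constraints (Proposition 3 and Theorem 5).
- We show, conditionally, that algorithms which use the labels cannot reduce the exponent either (Theorem 6). The lower bound of Froese et al. (2026) for the underlying positivity problem is $n^{\Omega(d)}$, under the weaker Exponential Time Hypothesis.

The main difficulty is to lose nothing in the exponent. We arrange the data so that nearly $n^{d-1}$ neurons encode sets with pairwise intersections smaller than $d-1$. Each of these neurons forces Fourier weight into a factorization of the program, and the small intersections prevent the neurons from sharing that weight.

### 1.3 Organization and notations

Section 2 reviews earlier work and Section 3 defines the model. Section 4 states the results, Section 5 gives the proof framework, and Section 6 concludes. Complete proofs are in the appendices.

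We write $D=d-1$ and $[k]=\{1,\dots,k\}$. Logarithms are natural. The letter $C$ denotes absolute constants, and $C_d$ denotes constants depending only on $d$. The hat function is $H(t)=\max\{1-|t|,0\}$.

The vector $\xi$ is uniform on a sign cube, and $\chi_I(\xi)=\prod_{i\in I}\xi_i$. A matrix-valued function on the cube has the expansion $F=\sum_I\widehat F(I)\chi_I$. The noise semigroup is defined by $P_t\chi_I=e^{-t|I|}\chi_I$. Matrix norms are Frobenius norms.

## 2. Related Works and Preliminaries

**Convex programs for training:** Bach (2017) treats training as convex optimization over measures and proposes semidefinite relaxations for adding a neuron. Finite exact programs are given by Pilanci and Ergen (2020) and Liu et al. (2024), and a dictionary form by Pilanci (2023). Prakhya et al. (2024) give a completely positive formulation with a semidefinite relaxation. Kim and Pilanci (2024) obtain polynomial-size approximations for Gaussian data with $n\asymp d$.

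**Conditional hardness:** Wang and Pilanci (2023) prove NP-hardness of approximate regularized training. Froese et al. (2026) show that positivity of a two-layer network, or equivalently zonotope non-containment, is W[1]-hard in $d$. Their lower bound $n^{\Omega(d)}$ does not determine the exponent in any given dimension.

**Extended formulations:** Small linear and semidefinite descriptions yield factorizations of slack matrices (Yannakakis, 1991; Gouveia et al., 2013; Fiorini et al., 2015). Hertrich and Loho (2024) use extension complexity to bound the size of networks, whereas we bound the size of training programs. Kwan et al. (2022) construct low-dimensional polytopes whose linear extension complexity nearly equals their number of vertices.

The closest techniques are those of Lee et al. (2015), who test semidefinite factorizations against pseudo-densities. Their upper and lower bounds for pattern matrices differ by about a factor two in the exponent. Kothari and Lin (2026) obtain exponential lower bounds for constraint satisfaction by refactorizing a noise-smoothed factor and controlling its high-degree Fourier weight. We use both ideas, and prove the versions we need.

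Our set system is an integer version of the designs of Nisan and Wigderson (1994). The proof of Theorem 5 is in the spirit of the analytic arguments of Chan et al. (2016) and Fawzi (2021). The Chinese remainder encoding in Theorem 6 goes back to Stockmeyer and Meyer (1973).

## 3. Convex reformulations under the $\ell_1$-path norm regularization

**Definition 1 (Reformulation).** Fix $X$. Let $\mathcal A$ be an affine space of triples $(z,t,s)$, where $z\in\mathbb R^n$, $t\in\mathbb R$, and $s$ has any finite dimension. Let $\mathcal L$ be an affine map into the symmetric $M\times M$ matrices. The program
$$\widehat p(y,\lambda)=\inf\Big\{\tfrac1n\|z-y\|_2^2+\lambda t:\ (z,t,s)\in\mathcal A,\ \mathcal L(z,t,s)\succeq0\Big\}$$
is a *reformulation of size $M$ and ratio $\rho$* if there are $\rho_1,\rho_2\ge1$ with $\rho_1\rho_2\le\rho$ and
$$p(y,\lambda)/\rho_1\le\widehat p(y,\lambda)\le\rho_2\,p(y,\lambda)\qquad\text{for all }y\in\mathbb R^n,\ \lambda>0.$$
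It is *linear* if $\mathcal L$ is diagonal, and *second-order* if $\mathcal L$ is block diagonal with blocks of order at most two.

The definition covers both relaxations and restrictions. Equalities, auxiliary variables and the time needed to construct the program are free. A second-order cone constraint of dimension $h$ can be written with $\mathcal O(h)$ blocks of order two.

Let $\phi(w)=\sigma(Xw)$, with $\sigma$ applied entrywise, and define
$$K=\operatorname{conv}\{\pm\phi(w):\|w\|_1\le1\},\qquad\gamma(z)=\inf\{t\ge0:z\in tK\}.$$

## 4. Main Results

### 4.1 Assumptions

Throughout, $n\ge3$ and $d\ge2$.

**Assumption 1 (Bounded data).** $\|x_i\|_\infty\le1$ for all $i$.

**Assumption 2 (Over-parameterization).** $m\ge n+1$.

Let $\mathsf{SDP}(n,d,\rho)$ be the maximum, over all such $X$, of the smallest size of a reformulation with ratio $\rho$. Define $\mathsf{SOC}$ and $\mathsf{LP}$ in the same way for second-order and linear reformulations. Then $\mathsf{SDP}\le\mathsf{SOC}\le\mathsf{LP}$.

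### 4.2 Upper bounds

We begin with the standard dictionary form of (1). The proofs for this subsection are in Appendix A.

**Lemma 2.** We have $K=\operatorname{conv}\mathcal V$ for a symmetric set $\mathcal V$ with $|\mathcal V|\le4\binom{n+d}{d-1}$, and
$$p(y,\lambda)=\min_z\ \tfrac1n\|z-y\|_2^2+\lambda\gamma(z).$$

In particular, $|\mathcal V|\le n^{2d}$ whenever $n\ge d$.

**Proposition 3.** We have $\mathsf{LP}(n,d,1)\le4\binom{n+d}{d-1}$. For $1\le\rho\le\sqrt n$,
$$\mathsf{LP}(n,d,\rho)\le C_d\,\rho^2\,(n/\rho^2)^{d-1}.$$

### 4.3 The optimal size

**Theorem 4.** For all $n,d$ and $\rho\ge1$,
$$\mathsf{SDP}(n,d,\rho)+2\ \ge\ \Big(\frac{n}{(C\rho\,d\log n)^{12}}\Big)^{d-1}.$$

The proof is in Appendix C.

**Remark:**

*i)* For fixed $d$ and polylogarithmic $\rho$, all three sizes equal $n^{d-1}$ up to polylogarithmic factors. If $d$ and $\rho$ are $n^{o(1)}$, all three equal $n^{(1+o(1))(d-1)}$.

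*ii)* The hard inputs are explicit. Appending zero columns does not change $K$. The bound therefore holds with $d$ replaced by $r$ for data of rank at most $r$ in any larger dimension.

*iii)* Any $\ell_p$-path norm is within a factor $d$ of the $\ell_1$-path norm. Theorems 4 and 5 thus apply to it with $\rho$ replaced by $d\rho$. The case $p=2$ is weight decay.

### 4.4 The trade-off between size and accuracy

**Theorem 5.** For all $n,d$ and $\rho\ge1$,
$$\mathsf{SOC}(n,d,\rho)+2\ \ge\ \frac1{\rho^2}\Big(\frac{n}{C\rho^2(d\log n)^9}\Big)^{d-1}.$$

The proof is in Appendix D.

**Remark:** Fix $d$ and let $\rho=n^\beta$ with $0\le\beta\le\frac12$. The optimal exponent for linear or second-order reformulations is then within $2\beta\le1$ of $(1-2\beta)(d-1)$. In particular, $\sqrt n$ is a threshold for these programs. Size $C_dn$ achieves ratio $\sqrt n$, while ratio $n^{1/2-\varepsilon}$ requires an exponent that grows linearly with $d$.

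### 4.5 General algorithms

Definition 1 does not cover methods that use the labels to select neurons. For these we assume the Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001). It states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $\nu$ variables cannot be solved in time $\mathcal O(2^{(1-\delta)\nu})$.

**Theorem 6.** Fix $d\ge3$ and $\varepsilon>0$. Under SETH, none of the following can be decided in time $\mathcal O(n^{d-1-\varepsilon})$, even when all numbers are rationals with $\mathcal O(\log n)$ bits:

1. whether the zero network minimizes (1);
2. whether a bias-free two-layer ReLU network on $\mathbb R^d$ with $n$ neurons takes a positive value;
3. whether one zonotope in $\mathbb R^d$ contains another, given $n$ generators in total.

The proof is in Appendix E.

## 5. Proof framework

Theorem 4 is proved in four steps. The first two are also used for Theorem 5, and their proofs are in Appendix B.

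**1) Factorization:** A reformulation certifies every inequality that holds on $K$ with enough slack.

**Lemma 7.** Suppose $X$ has a reformulation of size $M$ and ratio $\rho$. Then there are positive semidefinite matrices $A_g,B_z$ of order $M+2$ such that
$$1-\langle g,z\rangle=\operatorname{tr}(A_gB_z)$$
for all $z\in K$ and all $g$ with $\max_{z'\in K}|\langle g,z'\rangle|\le1/(4\rho)$. For a second-order reformulation, these matrices share a block diagonal structure with blocks of order at most two.

**2) Construction of the data:** Second differences of predictions along equally spaced inputs produce hat functions of the weights.

**Lemma 8.** Let $U=\{0,\dots,q-1\}^D$, let $\ell_1,\dots,\ell_k$ be affine functions on $\mathbb R^D$, and let $J\ge1$ be an integer with $k(J+3)\le n$. There are data $X$ satisfying Assumption 1, points $z_u\in K$ for $u\in U$, and a linear map $\Lambda:\mathbb R^n\to\mathbb R^{[k]\times\{0,\dots,J\}}$ such that
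$$(\Lambda z_u)_{j,c}=H(\ell_j(u)-c),\qquad\sum_{c=0}^J|(\Lambda z)_{j,c}|\le2\quad\text{for all }z\in K,\ j\in[k].$$

**3) Degree reduction:** After smoothing, a small positive semidefinite matrix function has a factor of nearly polylogarithmic degree.

**Proposition 9.** Let $A(\xi)$ be positive semidefinite of order $b$, with $\operatorname{tr}A(\xi)\le1$ for all $\xi$. Let $N\ge\max\{b,2\}$. Then $P_{\log2}A=GG^\top$ for a rectangular matrix function $G$ satisfying
$$\sum_{|I|>9\log^3N}\|\widehat G(I)\|^2\le3/N.$$

**4) Counting:** For sets with small intersections, the order of a factorization is nearly the number of sets.

**Proposition 10.** Let $L,N\ge2$. Let $S_1,\dots,S_N$ be sets of $L$ coordinates each, with $|S_u\cap S_v|<D$ for $u\ne v$, and put
$$s_u(\xi)=\frac14-\frac1L\sum_{i\in S_u}\xi_i .$$
Let $\mathcal G$ be an event with $\Pr(\mathcal G^c)\le1/(10L^{2D})$. Suppose that positive semidefinite matrices of order $b$ satisfy $\operatorname{tr}(A(\xi)B_u)=s_u(\xi)\le1$ for all $\xi\in\mathcal G$ and all $u$. Then
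$$b\ge\frac{N}{1024\,L^{4D}\,(9\log^3N)^D}.$$

We apply this with $L\asymp\rho^2d\log n$ and $N=\lfloor n/(4DL^2)\rfloor^D$.

## 6. Conclusion and discussion

In the worst case, enumeration gives a convex program of optimal size for (1), up to logarithms. Semidefinite constraints do not reduce the exponent, and neither does any subpolynomial approximation ratio.

Three questions remain open. Proposition 3 and Theorem 5 differ by $\rho^4$ and logarithms. We do not claim that the power of $\rho$ in Theorem 4 is optimal. Finally, our bounds concern the training objective on worst-case inputs, so they do not exclude smaller programs for random inputs or programs that only match the statistical rate.

## Appendix A. Upper bounds

### A.1 Proof of Lemma 2

The hyperplanes $x_i^\perp$ with $x_i\neq 0$, together with the coordinate hyperplanes, divide $\mathbb R^d$ into pointed cones. On each cone both $\phi$ and $\|\cdot\|_1$ are linear. We may therefore take $\mathcal V$ to consist of the vectors $\pm\phi(w)$, where $\|w\|_1=1$ and $w$ spans an extreme ray of a cone. Every such ray lies on a line cut out by $d-1$ of the hyperplanes, which gives the count.

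A network of path norm $t$ has its prediction vector in $tK$. Conversely, by Carathéodory's theorem, every point of $tK$ is realized by $n+1$ neurons with path norm at most $t$. ∎

### A.2 Proof of Proposition 3

The constraints $z=\sum_{v\in\mathcal V}s_vv$, $t=\sum_vs_v$ and $s\ge0$ form an exact reformulation of size $|\mathcal V|$. This proves the first claim, and also the second when $\rho^2<8d$.

Let $8d\le\rho^2\le n$ and $r=8n/\rho^2$. Apply Lemma 11 in the affine hull of each facet of the $\ell_1$ ball. This covers the $\ell_1$ sphere by at most $C_dr^D$ cells $\Omega$, each crossed by at most $n/r$ of the hyperplanes $x_i^\perp$.

On a cell, every coordinate of $\phi$ is a linear combination of $w_1,\dots,w_d$ and at most $n/r$ functions $|\langle x_i,w\rangle|$. Hence $K_\Omega=\operatorname{conv}(\pm\phi(\Omega))$ has dimension at most $d+n/r\le\rho^2/4$. By John's theorem there is an ellipsoid $E_\Omega$, the image of a Euclidean unit ball of that dimension under a matrix $R_\Omega$, with $E_\Omega\subseteq K_\Omega\subseteq(\rho/2)E_\Omega$.

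Impose
$$z=\sum_\Omega R_\Omega v_\Omega,\qquad t=2\sum_\Omega t_\Omega,$$
and require each $(v_\Omega,t_\Omega)$ to lie in the cone of Lemma 12. Every feasible point satisfies $\gamma(z)\le\sum_\Omega\|v_\Omega\|_2\le t$. Since $K=\operatorname{conv}\bigcup_\Omega K_\Omega$, every $z$ with $\gamma(z)<\infty$ is feasible with some $t\le\rho\gamma(z)$. Thus $p\le\widehat p\le\rho p$, and the size is at most $C_dr^D\rho^2$. ∎

## Appendix B. Factorization and construction of the data

### B.1 Proof of Lemma 7

Let $(z,t,s)$ be feasible. Taking $y=z$ gives $p(z,\lambda)\le\rho_1\lambda t$ for all $\lambda>0$, so $t\ge0$. The minimizers in Lemma 2 then lie in $\rho_1tK$ and converge to $z$ as $\lambda\to0$. Hence $z\in\rho_1tK$.

Add the inequality $t\le2\rho_2$ to $\mathcal L$, which now has order $M+1$. Let $\mathcal S$ be the new feasible set and $Q$ its projection onto $z$. We have just shown that $Q\subseteq2\rho K$.

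For $z\in K$ we have $\widehat p(z,\lambda)\le\rho_2\lambda$. So there are feasible points with objective at most $2\rho_2\lambda$. They lie in $\mathcal S$, and their first components converge to $z$ as $\lambda\to0$. Thus $K\subseteq\overline Q$. Within $\operatorname{span}K$, the set $K/2$ lies in the interior of $K$, and a convex set has the same interior as its closure. Therefore
$$K/2\subseteq Q\subseteq2\rho K.$$

The rest is the usual duality argument. Let $\zeta_0$ be a relative interior point of $\mathcal S$. The kernel of $\mathcal L(\zeta_0)$ is contained in that of $\mathcal L(\zeta)$ for every $\zeta\in\mathcal S$, and hence for every $\zeta\in\operatorname{aff}\mathcal S$. On $\operatorname{aff}\mathcal S$, the matrix inequality is therefore equivalent to its compression to the range of $\mathcal L(\zeta_0)$, which is strictly feasible.

The affine function $1-2\langle g,z\rangle$ is nonnegative on $\mathcal S$. By semidefinite duality it equals $\operatorname{tr}(A\mathcal L)+c$ on $\mathcal S$, for some $A\succeq0$ and $c\ge0$. Set $A_g=A\oplus c$ and $B_z=\mathcal L(\zeta_z)\oplus1$, where $\zeta_z\in\mathcal S$ projects to $z/2$. If $\mathcal L$ is block diagonal, replace the entries of $A$ outside the blocks by zero. ∎

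### B.2 Proof of Lemma 8

Write $\ell_j(u)=\langle a_j,u\rangle+\beta_j$. Take the inputs
$$x_{j,c}=\kappa\,(Dq\,a_j,\ \beta_j-c),\qquad j\in[k],\quad c=-1,\dots,J+1,$$
where $\kappa>0$ is small enough for Assumption 1. Set any remaining inputs to zero. Define
$$(\Lambda z)_{j,c}=\frac2\kappa\,(z_{j,c-1}-2z_{j,c}+z_{j,c+1}).$$
We use the identity
$$\sigma(s+t)-2\sigma(s)+\sigma(s-t)=|t|\,H(s/t),\tag{2}$$
whose right side is read as zero when $t=0$. For $w=(w',w_d)$ it gives
$$(\Lambda\phi(w))_{j,c}=2|w_d|\,H\big(\ell_j(Dq\,w'/w_d)-c\big).$$
The integer translates of $H$ sum to one. So the required inequality holds at $\pm\phi(w)$ when $\|w\|_1\le1$, and by convexity on all of $K$. Finally take $z_u=\phi(w_u)$ with $w_u=(u/(2Dq),1/2)$, which has $\|w_u\|_1\le1$. ∎

## Appendix C. Proofs for Theorem 4

### C.1 Proof of Proposition 9

Put $J=\lceil\log_2N\rceil$, $\tau=(\log2)/(2J)$ and $h=\tau/(2\log N)\le\tau$. Let $\xi^i$ denote $\xi$ with coordinate $i$ flipped, and define
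$$\mathcal I(F)=\sum_I|I|\,\|\widehat F(I)\|^2=\frac14\sum_i\mathbb E\|F(\xi)-F(\xi^i)\|^2 .$$
In the first two steps, suppose that $\alpha:=\mathbb E\operatorname{tr}A>1/N$.

**Step 1: a square root of small average degree.** Let $A_t=P_tA$ and $\Phi(t)=\mathbb E\operatorname{tr}(A_t\log A_t)$. For $t>0$, all the matrices $A_t(\xi)$ have the same range, and we work on that range. Differentiating gives
$$-\Phi'(t)=\frac14\sum_i\mathbb E\operatorname{tr}\big[(A_t(\xi)-A_t(\xi^i))(\log A_t(\xi)-\log A_t(\xi^i))\big].$$
For positive definite $Y,Z$ with orthonormal eigenpairs $(y_r,e_r)$ and $(z_s,f_s)$,
$$\operatorname{tr}[(Y-Z)(\log Y-\log Z)]=\sum_{r,s}\langle e_r,f_s\rangle^2(y_r-z_s)\log\frac{y_r}{z_s}\ge4\|Y^{1/2}-Z^{1/2}\|^2,$$
because $(y-z)\log(y/z)\ge4(\sqrt y-\sqrt z)^2$. Hence $-\Phi'(t)\ge4\,\mathcal I(A_t^{1/2})$.

The eigenvalues of $A$ are at most one, so $\Phi(0)\le0$. Jensen's inequality gives $\Phi(\tau)\ge\alpha\log(\alpha/b)\ge-2\alpha\log N$. So for some $s\in(0,\tau]$, the function $F=A_s^{1/2}$ satisfies
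$$\mathcal I(F)\le\frac{\alpha\log N}{2\tau}.$$

**Step 2: removing half of the mass.** We can write $P_hF(\xi)=\mathbb E_\eta F(\xi\eta)$, where $\eta$ has independent signs of mean $e^{-h}$ and the product is entrywise. Thus
$$A':=P_h(F^2)-(P_hF)^2=\mathbb E_\eta\big(F(\xi\eta)-P_hF(\xi)\big)^2\succeq0 .$$
We have $P_{s+h}A=(P_hF)^2+A'$, and so $\operatorname{tr}A'\le1$. By Parseval's identity,
$$\mathbb E\operatorname{tr}A'=\sum_I(1-e^{-2h|I|})\|\widehat F(I)\|^2\le2h\,\mathcal I(F)\le\alpha/2 .$$

**Step 3: iteration.** Repeat these steps on the remainder while its expected trace exceeds $1/N$. There are at most $J$ rounds, and they use total time at most $2\tau J=\log2$. Running the semigroup for the remaining time gives
$$P_{\log2}A=\sum_iP_{t_i}\big((P_hF_i)^2\big)+R,$$
where $t_i\ge0$, $\sum_i\mathbb E\|F_i\|^2\le2$, $R\succeq0$ and $\mathbb E\operatorname{tr}R\le1/N$.

Let $\pi_i$ be the law of the noise $\eta$ in $P_{t_i}$. Form $G(\xi)$ by placing side by side the block $R(\xi)^{1/2}$ and all blocks $\sqrt{\pi_i(\eta)}\,(P_hF_i)(\xi\eta)$. Then $GG^\top=P_{\log2}A$.

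Replacing $\xi$ by $\xi\eta$ changes Fourier coefficients only by signs. So the Fourier weight of $G$ above degree $\Delta=9\log^3N$ is at most $1/N+2e^{-2h\Delta}$. Since $J\le2\log_2N$, we have $2h\Delta\ge\frac94(\log2)^2\log N\ge\log N$. ∎

### C.2 Proof of Proposition 10

We may assume $b\le N$. Let $\bar B=N^{-1}\sum_uB_u$ and restrict to its range. Replace $B_u$ by $\bar B^{-1/2}B_u\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$, and set $A=0$ outside $\mathcal G$. The $B_u$ now average to the identity, so
$$\sum_u\operatorname{tr}B_u\le Nb,\qquad\operatorname{tr}A(\xi)\le1 .$$
Take $G$ from Proposition 9, and define
$$W_u=\sum_{I:\,|I\cap S_u|\ge D}\|\widehat G(I)\|^2 .$$

**Step 1: each set needs Fourier weight.** Fix $u$, and let
$$\psi=\sum_{I\subseteq S_u,\ |I|\le2D-1}\chi_I .$$
Then $|\psi|\le\Psi:=L^{2D}$. Every polynomial $f$ of degree at most $2D-1$ in the coordinates of $S_u$ satisfies $\mathbb E[\psi f]=f(1,\dots,1)$.

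Let $F=B_u^{1/2}G$. Then $\|F\|^2=P_{\log2}(s_u1_{\mathcal G})$, and in particular $\mathbb E\|F\|^2\le1$. The affine function $P_{\log2}s_u$ equals $-1/4$ at $(1,\dots,1)$, and $|s_u|\le5/4$ everywhere. Hence
$$\mathbb E[\psi\|F\|^2]\le-\tfrac14+\tfrac54\Psi\Pr(\mathcal G^c)\le-\tfrac18 .$$

Write $F=F_0+F_1$, where $F_1$ collects the Fourier terms with $|I\cap S_u|\ge D$. Once the coordinates outside $S_u$ are fixed, $\|F_0\|^2$ is a nonnegative polynomial of degree at most $2D-2$. Thus $\mathbb E[\psi\|F_0\|^2]\ge0$. Also $\mathbb E\|F_0\|^2\le1$ by Parseval's identity. It follows that
$$\tfrac18\le\Psi\,\mathbb E\big|\langle F_1,F+F_0\rangle\big|\le2\Psi\,(\mathbb E\|F_1\|^2)^{1/2}\le2\Psi\sqrt{W_u\operatorname{tr}B_u}.\tag{3}$$

**Step 2: the weight cannot be shared.** A set of $D$ coordinates lies in at most one $S_u$. So a set $I$ with $|I|\le\Delta=9\log^3N$ contributes to at most $\Delta^D$ of the $W_u$. The total Fourier weight of $G$ is at most one, and the weight above degree $\Delta$ is at most $3/N$. Therefore
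$$\sum_uW_u\le\Delta^D+3\le4\Delta^D.$$
Summing (3) over $u$ and applying Cauchy–Schwarz gives $N/(16\Psi)\le(4\Delta^DNb)^{1/2}$. This is the claim. ∎

### C.3 Proof of Theorem 4

Choose a prime $L$ between $2^{13}\rho^2d\log n$ and twice that number. Put $q=\lfloor n/(4DL^2)\rfloor$ and $N=q^D$. If $q<2$, the right side of the theorem is at most one for large $C$. So assume $q\ge2$, which implies $d<L<n$.

For $j\in[L]$, let $a_j\in\{0,\dots,L-1\}^D$ be the reduction of $(1,j,\dots,j^{D-1})$ modulo $L$. The determinant of any $D$ of these vectors is congruent to a nonzero Vandermonde determinant modulo $L$. Any $D$ of them are therefore linearly independent over $\mathbb R$.

Apply Lemma 8 with $k=L$, $\ell_j(u)=\langle a_j,u\rangle$ and $J=DLq$. Then $\Lambda z_u$ is the indicator vector of
$$S_u=\{(j,\langle a_j,u\rangle):j\in[L]\}.$$
By linear independence, $|S_u\cap S_v|<D$ for $u\ne v$.

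Let $\xi$ be indexed by $[L]\times\{0,\dots,J\}$. Let $\mathcal G$ be the event that $|\langle\xi,\Lambda z\rangle|\le L/(16\rho)$ for all $z\in K$. Since $\|\Lambda z\|_2^2\le4L$ on $K$, Hoeffding's inequality and a union bound over $\mathcal V$ give
$$\Pr(\mathcal G^c)\le n^{2d}\exp\Big(-\frac{L}{2048\rho^2}\Big)\le n^{-2d}\le\frac1{10L^{2D}} .$$

For $\xi\in\mathcal G$, Lemma 7 applies to $g=(4/L)\Lambda^\top\xi$, and $1-\langle g,z_u\rangle=4s_u(\xi)\le5/4$. By Proposition 10, every reformulation of ratio $\rho$ has size $M$ with
$$M+2\ge\frac1{1024}\Big(\frac{q}{9L^4(d\log n)^3}\Big)^D .$$
Substituting $q\ge n/(8DL^2)$ and $L\le2^{14}\rho^2d\log n$ completes the proof. ∎

## Appendix D. Proof of Theorem 5

With a sufficiently large absolute constant $C_0$, set
$$T^2=1536\rho^2d\log n,\qquad s=\lceil300T^2d\log n\rceil,\qquad k=\lceil C_0s(d\log n)^4\rceil,$$
and let $q=\lfloor n/(5Dk)\rfloor$ and $N=q^D$. If $q=0$, the claim is trivial. Otherwise $q\ge n/(C\rho^2(d\log n)^7)$ and $s\le C\rho^2(d\log n)^2$. It therefore suffices to construct data on which $M+2\ge N/s$. We may assume $N>s$ and $M+2<N$.

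**Step 1: nearly orthogonal neurons.** Let $\mathrm{tri}(t)=\sum_{c\in\mathbb Z}(-1)^cH(2t-c)$. This function is bounded by one, and it has period one, mean zero and mean square $1/3$.

Let $(\omega,\beta)$ be uniform on $[0,1]^{D+1}$. For distinct $u,u'\in U=\{0,\dots,q-1\}^D$, the numbers $\langle\omega,u\rangle+\beta$ and $\langle\omega,u'\rangle+\beta$ are independent and uniform modulo one. So the functions $\sqrt3\,\mathrm{tri}(\langle\omega,u\rangle+\beta)$ are orthonormal. By Lemma 13, there are points $(\omega_j,\beta_j)$ such that any $s$ of the vectors
$$v_u=\sqrt{3/k}\,\big(\mathrm{tri}(\langle\omega_j,u\rangle+\beta_j)\big)_{j\in[k]}$$
have a Gram matrix with spectrum in $[\frac12,\frac32]$.

Apply Lemma 8 with $\ell_j(u)=2(\langle\omega_j,u\rangle+\beta_j)$ and $J=2Dq$. Define
$$(\Lambda'z)_j=\sqrt{3/k}\,\sum_{c=0}^J(-1)^c(\Lambda z)_{j,c}.$$
Then $\Lambda'z_u=v_u$, and $\|\Lambda'z\|_2^2\le12$ on $K$.

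For $\xi\in\{\pm1\}^k$, let $\mathcal G$ be the event that $|\langle\xi,\Lambda'z\rangle|\le T/(4\rho)$ for all $z\in K$. This event is symmetric under $\xi\mapsto-\xi$. As before,
$$\Pr(\mathcal G^c)\le n^{2d}e^{-T^2/(384\rho^2)}\le1/12 .$$

**Step 2: each neuron correlates with a block.** By Lemma 7, for $\xi\in\mathcal G$,
$$1-\langle\xi,v_u\rangle/T=\sum_i\operatorname{tr}(A_{\xi,i}B_{u,i}),$$
with at most $M+2$ positive semidefinite blocks of order at most two. Define
$$f_{i,u}=\tfrac12\,1_{\mathcal G}\operatorname{tr}(A_{\xi,i}B_{u,i}),\qquad\alpha_{i,u}=\mathbb Ef_{i,u},\qquad\mu_{i,u}=\mathbb E[\xi f_{i,u}].$$
Then $0\le f_{i,u}\le1$, and $\sum_i\alpha_{i,u}\le\frac12$ by symmetry of $\mathcal G$. The vector $\mu_{i,u}$ is linear in $B_{u,i}$, so it lies in a subspace of dimension at most three that does not depend on $u$. Let $\Pi_i$ be the orthogonal projection onto that subspace.

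Since $\mathbb E\langle\xi,v_u\rangle^4\le3\|v_u\|_2^4$, Cauchy–Schwarz gives $\mathbb E[1_{\mathcal G}\langle\xi,v_u\rangle^2]\ge\frac12\|v_u\|_2^2\ge\frac14$. Using symmetry again,
$$\Big|\sum_i\langle\mu_{i,u},\Pi_iv_u\rangle\Big|=\frac1{2T}\,\mathbb E[1_{\mathcal G}\langle\xi,v_u\rangle^2]\ge\frac1{8T}.$$
On the other hand, Lemma 14 and Cauchy–Schwarz give
$$\sum_i\|\mu_{i,u}\|_2\le\Big(\sum_i\alpha_{i,u}\log\frac1{\alpha_{i,u}}\Big)^{1/2}\le\sqrt{\log(M+3)}\le\sqrt{\log N}.$$
The middle inequality follows by adding one atom to complete $(\alpha_{i,u})_i$ to a probability vector. So every $u$ has a block $i$ with $\|\Pi_iv_u\|_2^2\ge1/(64T^2\log N)$.

**Step 3: each block serves few neurons.** For any $s$ indices $u$, the Gram bound gives $\sum_u\|\Pi_iv_u\|_2^2\le9/2$. If $s$ indices shared a block, we would have $s\le288T^2\log N$, contrary to the choice of $s$. Hence $M+2\ge N/s$. ∎

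## Appendix E. Proof of Theorem 6

Take a $k$-CNF formula on $\nu$ variables without repeated clauses, with $\nu$ large. Implied constants may depend on $k$ and $d$.

**Step 1: encoding assignments.** Let $b=\lceil\sqrt\nu\rceil$. Divide the variables into $\lceil\nu/(Db)\rceil$ groups of size at most $Db$. Give each group its own prime in $[2^b,2^{b+1}]$, and let $q$ be the product of these primes. Then
$$2^{\nu/D}\le q\le2^{\nu/D+\mathcal O(\sqrt\nu)}.$$
For $u\in U=\{0,\dots,q-1\}^D$, read the values of the group with prime $p$ from the lowest $b$ bits of the coordinates of $u\bmod p$. By the Chinese remainder theorem, every assignment is encoded by some $u$.

**Step 2: clauses are sums of ridge functions.** Fix a clause, and let $r\le2^{k(b+1)}$ be the product of the primes of the groups it meets. The indicator $f(u)$ that the clause is violated depends only on $u\bmod r$. Put $Z=\{0,\dots,r-1\}^D$ and
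$$e(t)=\prod_{p\mid r}\big(1_{t\equiv0\ (\mathrm{mod}\ p)}-1_{t\equiv1\ (\mathrm{mod}\ p)}\big),$$
where the product is over primes. For every integer vector $v$,
$$\sum_{a\in Z}e(\langle a,v\rangle)=r^D\,1_{v\equiv0\ (\mathrm{mod}\ r)}.$$
Indeed, the sum factors over the primes, and $\langle a,v\rangle$ is equidistributed modulo $p$ unless $v\equiv0\pmod p$. Consequently
$$r^Df(u)=\sum_{a\in Z}h_a(\langle a,u\rangle),\qquad h_a(t)=\sum_{v\in Z}f(v)\,e(t-\langle a,v\rangle).$$

Replace each $h_a$ by its interpolant $\sum_{c=0}^{Drq}h_a(c)H(t-c)$ and sum over all clauses. This defines a function $\Gamma:\mathbb R^D\to\mathbb R$. On $U$ it takes nonnegative integer values, and it vanishes exactly at encodings of satisfying assignments. Since $|h_a|\le r^D$, there is a positive integer $B=2^{\mathcal O(\sqrt\nu)}$ that bounds both $|\Gamma|$ and its Lipschitz constant for $\|\cdot\|_1$.

**Step 3: restricting to the grid.** Let
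$$\pi(t)=\frac12-\frac12\sum_{c=0}^{q-1}H(2t-2c),\qquad R(u)=\frac12-\Gamma(u)-4B\sum_{i=1}^D\pi(u_i).$$
Here $\pi(t)$ is the distance from $t$ to $\{0,\dots,q-1\}$, truncated at $\frac12$. If some $\pi(u_i)=\frac12$, then $R(u)<0$. Otherwise, the nearest point $u'\in U$ satisfies $R(u)\le R(u')=\frac12-\Gamma(u')$. So $R$ takes a positive value exactly when the formula is satisfiable. Also $|R|\le\lambda_0:=2dB$.

The function $R$ is a linear combination of $q\,2^{\mathcal O(\sqrt\nu)}$ hats of affine functions with integer coefficients, counting the constant $1=H(0)$ as one of them. By (2),
$$\widetilde R(w)=|w_d|\,R(w'/w_d),$$
extended by zero at $w_d=0$, is a bias-free ReLU network with $q\,2^{\mathcal O(\sqrt\nu)}$ neurons. This reduces satisfiability to problem 2. Separating the positive and negative coefficients writes $\widetilde R$ as the difference of the support functions of two zonotopes. This gives the reduction to problem 3.

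**Step 4: the training problem.** We have $\|w\|_1=\sum_i(\sigma(w_i)+\sigma(-w_i))$. After rescaling the inputs to satisfy Assumption 1, we can therefore write
$$\widetilde R(w)+\lambda_0\|w\|_1=\sum_{i=1}^ny_i\,\sigma(\langle x_i,w\rangle)=\langle y,\phi(w)\rangle .$$
This function is nonnegative. Set $\lambda=2\lambda_0/n$. By Lemma 2 and the first-order optimality condition at $z=0$, the zero network minimizes (1) exactly when $|\langle y,\phi(w)\rangle|\le\lambda_0\|w\|_1$ for all $w$. This holds exactly when $\widetilde R\le0$, that is, when the formula is unsatisfiable.

In all three instances $q\le n\le2^{\nu/D+\mathcal O(\sqrt\nu)}$, the numbers have $\mathcal O(\log n)$ bits, and the construction takes time $2^{\nu/D+\mathcal O(\sqrt\nu)}$. We may assume $\varepsilon\le1$, and we have $D\ge2$. An $\mathcal O(n^{D-\varepsilon})$ algorithm would then solve $k$-SAT in time $2^{(1-\varepsilon/D)\nu+\mathcal O(\sqrt\nu)}$ for every $k$, contradicting SETH. ∎

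## Appendix F. Auxiliary lemmas

**Lemma 11** (Chazelle and Friedman, 1990). Given at most $n$ hyperplanes in $\mathbb R^D$ and $1\le r\le n$, the space can be covered by at most $C_Dr^D$ closed, possibly unbounded, full-dimensional simplices, each with interior meeting at most $n/r$ of the hyperplanes.

**Lemma 12** (Ben-Tal and Nemirovski, 2001). For every $h\ge1$, there is a cone in $\mathbb R^h\times\mathbb R$ that contains $\{(v,t):\|v\|_2\le t\}$, is contained in $\{(v,t):\|v\|_2\le2t\}$, and is the projection of a cone defined by at most $Ch$ linear inequalities.

**Lemma 13** (Foucart and Rauhut, 2013, Theorem 12.31). Let $\varphi_1,\dots,\varphi_N$ be orthonormal on a probability space and bounded by $\sqrt3$. Let $N>s\ge1$ and $k\ge C_0s\log^4N$, and sample $t_1,\dots,t_k$ independently. With positive probability, any $s$ columns of the matrix $(k^{-1/2}\varphi_u(t_j))_{j,u}$ have a Gram matrix with spectrum in $[\frac12,\frac32]$.

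**Lemma 14** (the standard level-one inequality). If $f:\{\pm1\}^k\to[0,1]$ has mean $\alpha>0$, then $\|\mathbb E[\xi f]\|_2\le\alpha\sqrt{2\log(1/\alpha)}$.

*Proof.* Let $v=\mathbb E[\xi f]/\alpha$. Jensen's inequality gives $e^{\|v\|_2^2}\le\alpha^{-1}\mathbb E[fe^{\langle v,\xi\rangle}]\le\alpha^{-1}e^{\|v\|_2^2/2}$. ∎
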